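\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\Ot}{\tilde{\mathcal O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{Narrow Networks and Optimal Memory for Neural Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study neural contextual bandits on the sphere $\mathbb S^{d-1}$ with activation $\max(0,u)^s$. Salgia, Vakili and Zhao obtained regret $\Ot(\sqrt{T\Gamma})$, where $\Gamma$ is the order of the information gain, with networks whose width is a large polynomial in the horizon $T$ and the number of arms. (i) When $2s\le d$, we obtain the same regret from the tangent model of a randomly initialized network of width $\Ot((T/\Gamma)^2)$, or $\Ot(T/\Gamma)$ with one hidden layer. For ReLU these widths are $\Ot(T^{2/d})$ and $\Ot(T^{1/d})$. (ii) For all $s$ and $d$, we determine up to logarithms the worst-case regret attainable with $M$ bits of memory. The memory needed for regret $\Ot(\sqrt{T\Gamma})$ has a phase transition. It is $\Ot(T^{1/4})$ when $2s\le d$, and it is $\tilde\Theta(\Gamma)$ when $2s>d$.
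\end{abstract}

\section{Introduction}

In a stochastic contextual bandit, an agent is shown $K$ context vectors in each of $T$ rounds. It picks one and observes a noisy value of an unknown reward function there. The reward has been modeled as a linear function~\cite{auer,chu}, as an element of a reproducing kernel Hilbert space (RKHS)~\cite{valko}, and by a neural net~\cite{zhou}. One attraction of a neural net is that it can compress a long history into a small model. The available theory does not show this, since its networks have many more parameters than there are rounds. We ask how large the model has to be.

\subsection{Existing Results on Neural Contextual Bandits}

The standard assumption is that the reward lies in the RKHS of the neural tangent (NT) kernel. For the activation $\sigma_s(u)=\max(0,u)^s$ on $\mathbb S^{d-1}$, put
\[
\alpha=\frac{d+2s-2}{d-1},\qquad \Gamma=T^{1/\alpha}.
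\]
The information gain of the NT kernel is $\tilde\Theta(\Gamma)$. Note that $\alpha\le2$ exactly when $2s\le d$, which includes ReLU in every dimension $d\ge2$.

NeuralUCB~\cite{zhou} and its batched version~\cite{gu} have regret $\Ot(\Gamma\sqrt T)$. Kassraie and Krause~\cite{kk} obtained $\Ot(\sqrt{T\Gamma})$ for ReLU. The closest work to ours is that of Salgia, Vakili and Zhao, whose algorithm NeuralGCB attains
\begin{equation}\label{eq:rate}
\Ot(\sqrt{T\Gamma})=\Ot\big(T^{\frac{2d+2s-3}{2d+4s-4}}\big)
\end{equation}
for every $s$~\cite[Theorem 3]{svz}. These results need a width that is a large polynomial in $T$, $K$ and $1/\lambda_0$, where $\lambda_0$ is the least eigenvalue of the NT kernel matrix of all the contexts. The algorithms also retain past observations and a covariance matrix of gradients.

Treating a narrow network as a misspecified model does not give~\eqref{eq:rate} uniformly in $K$. The known bounds multiply the approximation error by $\sqrt K$~\cite{fr} or by the square root of the number of parameters~\cite{lsw}. For $m$ random features with error $m^{-1/2}$, the latter bound is linear in $T$.

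\subsection{Contribution}

Theorem~\ref{thm:net} attains~\eqref{eq:rate} for $2s\le d$, every depth $L$ and every $K$, with the architecture and Gaussian initialization of~\cite{svz}, at width
\[
m=\Ot\big((T/\Gamma)^{\min\{L,2\}}\big).
\]
The width depends on $K$ only through logarithms, and no assumption on $\lambda_0$ is made. The algorithm, NeuralProbe, stores polylogarithmically many weight vectors. It keeps neither a data set nor a gradient covariance matrix. Its predictions can come from the tangent model or from the network itself, except that the second option needs width $\Ot(T^{3/d})$ for ReLU. For ReLU with $d=10$, where $\Gamma=T^{0.9}$, the tangent model needs width $\Ot(T^{0.1})$ with one hidden layer and $\Ot(T^{0.2})$ at any depth.

To measure model size independently of the architecture, we count the bits that an algorithm carries between rounds. Theorems~\ref{thm:tree} and~\ref{thm:lower} show that for $1\le M\le\Gamma$ and $K\ge\Gamma$, the minimax regret with $M$ bits is, up to logarithms,
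\begin{equation}\label{eq:trade}
\Psi(T,M)=\sqrt{T\Gamma}+TM^{-\alpha/2}+T^{3/4}M^{(2-\alpha)/4}.
\end{equation}
The upper bound holds for every $K$. It uses the same exploration scheme with a piecewise polynomial predictor in place of the network. Thus~\eqref{eq:rate} requires $\tilde\Theta(T^{(\alpha-1)/\alpha^2})$ bits when $2s\le d$ and $\tilde\Theta(\Gamma)$ bits when $2s>d$. In particular, $2s\le d$ is exactly the range in which the memory can be polynomially smaller than the information gain.

The difficulty is that a small memory cannot record which regions have been explored. Our algorithm makes no such record. It occasionally compares its predictor with fresh observations in a random cell of a multiscale partition. An error confined to a small cell is hard to find, but correcting it uses a large share of the RKHS norm, so few such corrections are needed. The second effect compensates for the first exactly when $2s\le d$.

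\subsection{Other Related Work}

Nystr\"om methods compress kernel bandit models to a dictionary whose size is about the effective dimension~\cite{bkb,zenati,iwazaki}. Partitions and local polynomials have been used for smooth bandits in~\cite{janz,lws,lj}. When $K$ is small, reductions to online regression can give regret below~\eqref{eq:rate}~\cite{fr}; see~\cite{deb} for a neural version. Like~\cite{svz}, we seek bounds without polynomial dependence on $K$. Small memory has been studied for bandits with a fixed set of arms~\cite{liau,akp,zh} and for experts~\cite{swxz,pz,pr}. Our random probes are in the spirit of the random pools of experts in the latter works.

We borrow several tools: nested elimination levels~\cite{auer,chu,valko}, barycentric spanners~\cite{ak}, chaining over a partition~\cite{cggg}, and adaptive piecewise polynomial approximation~\cite{bs}. Summarizing past constraints by one half-space is the idea of Li and Long~\cite{romma}.

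\section{Preliminaries and Problem Formulation}

Let $d\ge2$, $K\ge2$ and $T\ge3$. In round $t$ the agent sees $x_{t,1},\dots,x_{t,K}\in\mathbb S^{d-1}$, picks $a_t$ and observes $y_t=h(x_{t,a_t})+\xi_t$. Its regret is
\[
\Reg(T)=\sum_{t=1}^T\Big(\max_a h(x_{t,a})-h(x_{t,a_t})\Big).
\]
We identify arms with their contexts and write $\cZ$ for the set of all contexts.

\begin{assumption}\label{ass}
(i) The contexts are arbitrary, fixed before play, and unknown to the agent in advance. (ii) The reward satisfies $0\le h\le1$ and $\|h\|_k\le S$, where $k$ is the NT kernel defined below. (iii) Given $\xi_1,\dots,\xi_{t-1}$, the noise $\xi_t$ is $\nu$-sub-Gaussian. The noise sequence is independent of the agent's internal randomness.
\end{assumption}

Constants $c,C>0$ depend only on $d,s,L,S,\nu$ and may change between occurrences. For a confidence level $\delta\in(0,1)$, let $\ell=\log(T/\delta)$. The notation $\Ot$ hides constants and powers of $\ell$. In statements about width it also hides powers of $\log K$.

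\subsection{The Neural Net and Its NT Kernel}

We use the network of~\cite{svz}, with $L$ hidden layers of width $m$. With $c_s=2/(2s-1)!!$ and $a^{(0)}=x$,
\[
z^{(l)}=W^{(l)}a^{(l-1)},\qquad a^{(l)}=\sqrt{c_s/m}\,\sigma_s(z^{(l)}),\qquad f(x;W)=z^{(L+1)}\in\mathbb R.
\]
The initial weights $W_0$ are independent standard Gaussians. Let $\phi(x)=\nabla_Wf(x;W_0)$ and $\hat k(x,x')=\ip{\phi(x)}{\phi(x')}$. The NT kernel $k$ is the limit of $\hat k$ as $m\to\infty$, and $\cH_k$ is its RKHS. The \emph{tangent model} with parameter $\theta$ is $x\mapsto\ip{\theta}{\phi(x)}$. We use two known facts.

\begin{fact}[{a weakening of \cite[Lemma 1]{svz}}]\label{f:ntk}
Fix $x,x'\in\mathbb S^{d-1}$ and $\eta,\delta\in(0,1/2]$. If $m\ge C\eta^{-2}\log^C(1/(\eta\delta))$, then $|\hat k(x,x')-k(x,x')|\le\eta$ with probability at least $1-\delta$.
\end{fact}

\begin{fact}[{\cite[Theorem 1]{vakili} and the main theorem of \cite{hs}}]\label{f:sob}
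Let $\gamma=s-1+d/2$. The space $\cH_k$ contains the constants and embeds continuously in the Sobolev space $H^\gamma(\mathbb S^{d-1})$. For $L\ge2$ the two spaces are equal, with equivalent norms. For $L=1$, $\cH_k$ contains, with equivalent norm, all even functions of $H^\gamma$ if $s$ is odd, and all odd ones if $s$ is even.
\end{fact}

\subsection{Memory and Information Gain}

An \emph{$M$-bit algorithm} has a state in $\{0,1\}^M$, with a fixed initial value. In each round it reads the state and the contexts, chooses an arm, observes the reward and writes a new state. It may use fresh randomness and the round number. Computation within a round is unrestricted.

For a constant $\lambda>0$, the information gain is $\Gamma_k(T)=\sup\log\det(I+\lambda^{-1}[k(x_i,x_j)]_{i,j\le T})$, where the supremum is over $x_1,\dots,x_T$. It is $\Ot(\Gamma)$ by~\cite{vakili} and $\Omega(\Gamma)$ by the remark after Lemma~\ref{l:bump}. We therefore state all bounds in terms of $\Gamma=T^{1/\alpha}$.

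\section{Approximation Error and Confidence Bounds}

Project the $2d$ faces of $[-1,1]^d$ radially onto the sphere and subdivide each face dyadically $j$ times. The pieces are the \emph{cells of scale $j$}, and there are $N_j=2d\,2^{j(d-1)}$ of them. Boundaries are assigned so that the partitions are nested. The parent of a cell $E$ is $E^-$.

Rescale the face coordinates of $E$ to $[0,1]^{d-1}$. Let $p_E(x)\in\mathbb R^D$ list the monomials of degree at most $\lceil\gamma\rceil$ in these coordinates, divided by a fixed power of two so that $\|p_E\|\le1$. The dimension $D$ is a constant. On $E$, the vector $p_{E^-}$ is a linear function of $p_E$. Define
\[
e_E(g)=\min_{b\in\mathbb R^D}\sup_{x\in E}|g(x)-b^\top p_E(x)|,\qquad e_E=e_E(h),
\]
so that $e_E\le e_{E^-}$.

\begin{lemma}\label{l:poly}
There is a constant $C_0\ge1$ such that, with $\rho_j=C_02^{-j(s-1/2)}$, every $g$ with $\|g\|_k\le\max\{S,1\}$ satisfies $\sum_{E\text{ of scale }j}e_E(g)^2\le\rho_j^2$.
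\end{lemma}

For $0<w\le1/2$, let $J(w)$ be the first scale $j$ with $\rho_j\le w$. Then
\begin{equation}\label{eq:scales}
\rho_j^2\asymp N_j^{1-\alpha},\qquad \rho_{J(w)}\asymp w,\qquad N_{J(w)}\asymp w^{-2/(\alpha-1)}.
\end{equation}

The next theorem contains everything we need from the network. It does not require the full kernel matrix of the contexts to be approximated in operator norm.

\begin{theorem}\label{thm:approx}
Let $T^{-1/2}\le\eps\le1/2$ and $m\ge C\eps^{-2\min\{L,2\}}\log^C(KT/\delta)$. There are a constant $C_*$ and a vector $\theta^*$, determined by $h$, $\eps$ and $W_0$, such that the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] $\|\theta^*\|\le C_*$, and $|h(x)-\ip{\theta^*}{\phi(x)}|\le C\eps$ for all $x\in\cZ$.
\item[(ii)] For each cell $E$ of scale $j\le J(\eps)$ there is a matrix $B_E$ with $\|B_E\|\le C$ and $\|\phi(x)-B_Ep_E(x)\|\le C\rho_j$ for all $x\in\cZ\cap E$.
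\item[(iii)] If $s\ge2$, or if $m\ge C\eps^{-6}\log^C(KT/\delta)$, then $|f(x;W_0+\theta)-f(x;W_0)-\ip{\theta}{\phi(x)}|\le\eps$ for all $x\in\cZ$ and $\|\theta\|\le C_*$.
\end{enumerate}
\end{theorem}

\paragraph{Confidence intervals.} All our statistical estimates are $D$-dimensional. A \emph{local regression} on $E$ has points $x_1,\dots,x_n\in E$, at most one per round, with observations $\tilde y_i$. Put
\[
V=I+\sum_ip_E(x_i)p_E(x_i)^\top,\qquad \omega_i(x)=p_E(x)^\top V^{-1}p_E(x_i),
\]
and $\|v\|_{V^{-1}}^2=v^\top V^{-1}v$. The estimate at $x$ is $\hat y(x)=\sum_i\omega_i(x)\tilde y_i$. For a scalar or vector valued function $G$, write $\cL_xG=\sum_i\omega_i(x)G(x_i)$. Both quantities can be computed from running sums, without storing the points. Let $\Lambda=2D\log(1+T)$. At accuracy $w$, a point $x\in E$ is \emph{covered} if $\|p_E(x)\|_{V^{-1}}\le2Dw$.

\begin{lemma}\label{l:conf}
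Consider a local regression that never has more than $2\Lambda^2/w^2$ points.
\begin{enumerate}
\item[(a)] If $x$ is covered, then $\sum_i|\omega_i(x)|\le C\ell$. If also $\|G-Bp_E\|\le e$ at $x$ and at all $x_i$, then $\|\cL_xG-G(x)\|\le C\ell e+2Dw\|B\|$.
\item[(b)] Suppose the points are chosen predictably and the errors $\tilde y_i-h(x_i)$ are conditionally $\nu'$-sub-Gaussian. With probability at least $1-\delta'$, at all times and for all covered $x$,
\[
|\hat y(x)-\cL_xh|\le2Dw\nu'\sqrt{\Lambda+2\log(1/\delta')}.
\]
\end{enumerate}
\end{lemma}

\section{Algorithm}\label{sec:alg}

The algorithm takes a target accuracy $\eps$ with $\sqrt{\Gamma/T}\le\eps\le1/2$. If the theorems below prescribe $\eps>1/2$, it always plays the first arm. There are $R=\lfloor\log_2(1/\eps)\rfloor$ levels. Level $r$ works at accuracy $w_r=2^{-r}\ge\eps$. It has its own predictor, receives a candidate set $A_r(t)$ in each round, and passes a subset to the next level. We describe one level, writing $w=w_r$, $J=J(w)$ and $A(t)=A_r(t)$.

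\paragraph{Surveys.} A cell $E$ is \emph{occupied} in round $t$ if it meets $A(t)$. The \emph{survey} $(t,E)$ of an occupied cell is a local regression that starts empty in round $t$. It stores at most $D$ \emph{test points} $z\in A(t)\cap E$ such that every $x\in A(t)\cap E$ satisfies
\begin{equation}\label{eq:span}
p_E(x)=\sum_zb_z\,p_E(z)\quad\text{with }|b_z|\le2.
\end{equation}
A basis of maximal volume in the span of these vectors has this property, by Cramer's rule.

In each round $t'\ge t$, the survey finds the point of $A(t')\cap E$, if any, that maximizes $\|p_E(x)\|^2_{V^{-1}}$. If this maximum exceeds $w^2/(2\Lambda)$, it \emph{requests} an observation there and adds the point to its regression. The survey \emph{finishes} at the end of the first round in which all test points satisfy $\|p_E(z)\|_{V^{-1}}\le w$. By~\eqref{eq:span}, it then covers all of $A(t)\cap E$. Ties are broken by a fixed rule.

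A survey may wait for a long time, because suitable contexts need not reappear. The next lemma shows that this can affect only a few starting rounds at once.

\begin{lemma}\label{l:open}
For any sequence of candidate sets, each survey makes at most $2\Lambda^2/w^2$ requests. For each cell $E$ and each $t'\le T$, there are at most $4\Lambda^2/w^2$ rounds $t\le t'$ such that $E$ is occupied in round $t$ and the survey $(t,E)$ is unfinished at the end of round $t'$.
\end{lemma}

\paragraph{Probes.} The \emph{probe} $(t,E)$ runs the surveys $(t,E)$ and $(t,E^-)$, omitting the second at scale $0$. It finishes when its surveys have finished. Its test points are those of the survey $(t,E)$. We write $\hat y_E,\hat y_{E^-}$ for the final estimates and $\cL^E_x,\cL^{E^-}_x$ for the final weighted sums.

Choose sufficiently large constants $C_1,C_2,C_3$, in this order, and set
\[
P=\lceil C_1\ell^2\rceil,\qquad Q=R(2P+1),\qquad\beta=C_2Q\ell,\qquad\tau=C_3\beta\ell.
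\]
A level runs at most $P$ probes at a time. It owns a fixed block of $2P+1$ of the $Q$ request slots. Algorithm~\ref{alg} serves one random slot per round and gives every request an unbiased answer. As a result, the points sampled by a survey do not depend on which other surveys of its level are running.

\begin{algorithm}[ht]
\caption{The probing scheme}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE $A_1(t)\gets\{x_{t,1},\dots,x_{t,K}\}$
\FOR{$r=1,\dots,R$}
\STATE With probability $\eps w_r$, draw a uniform scale in $\{0,\dots,J(w_r)\}$ and a uniform cell $E$ of that scale. If $E$ is occupied and level $r$ runs fewer than $P$ probes, launch the probe $(t,E)$.
\STATE Put the requests of level $r$ in distinct slots of its block.
\STATE With $F$ the predictor of level $r$, set $A_{r+1}(t)\gets\{x\in A_r(t):F(x)\ge\max_{A_r(t)}F-2\tau w_r\}$.
\ENDFOR
\STATE Draw a uniform slot $U_t$. Play its request, or an arm of $A_{R+1}(t)$ if it is empty.
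\STATE Answer the request in slot $U_t$ with $Qy_t$, and all other requests with $0$.
\STATE Update the regressions. Apply the update rule to each finished probe, then erase that probe.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{NeuralProbe.} Each level holds a vector $\theta$, initially $0$, and predicts with $F(x)=\ip{\theta}{\phi(x)}$. A probe $(t,E)$ stores the value $\theta_t$ that $\theta$ had at the start of round $t$. When the probe finishes, put
\[
v_E(x)=\cL^E_x\phi-\cL^{E^-}_x\phi,\qquad o_E(x)=\hat y_E(x)-\hat y_{E^-}(x),
\]
where the parent terms are $0$ at scale $0$. Compute the vector $\theta'$ of least norm that satisfies
\begin{equation}\label{eq:update}
\ip{\theta'-\theta_t}{\theta_t}\ge0,\qquad|\ip{\theta'}{v_E(z)}-o_E(z)|\le2\beta w\quad\text{for all test points }z.
\end{equation}
If $\theta'$ exists and is longer than the current $\theta$, replace $\theta$ by $\theta'$. Each update is a quadratic program with at most $2D+1$ linear constraints.

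\begin{theorem}\label{thm:net}
Suppose Assumption~\ref{ass} holds, $2s\le d$, and
\[
m\ge C\,(T/\Gamma)^{\min\{L,2\}}\log^C(KT/\delta).
\]
With probability at least $1-\delta$, NeuralProbe with $\eps=\sqrt{\Gamma/T}$ satisfies $\Reg(T)=\Ot(\sqrt{T\Gamma})$. It stores $O(\ell^3)$ vectors of the size of $W_0$ and $O(\ell^3)$ further numbers.

The same holds with predictions $F(x)=f(x;W_0+\theta)-f(x;W_0)$, provided that $s\ge2$ or $m\ge C(T/\Gamma)^3\log^C(KT/\delta)$.
\end{theorem}

\paragraph{TreeProbe.} This variant takes an integer $M$. Each level keeps a partition of the sphere into cells, called \emph{leaves}. It starts with the cells of scale $j_0=\min\{J,\min\{j:N_j\ge M\}\}$. Each leaf has its own local regression, and $F(x)$ is the estimate of the leaf containing $x$. If some candidate $x$ has $\|p_E(x)\|_{V^{-1}}>w$ in its leaf $E$, the level requests one such candidate for that leaf. We call such a round \emph{uninformed}.

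A finished probe $(t,E)$ is ignored unless round $t$ was informed and $E$ lay inside a leaf at that time. There are then two cases.
\begin{itemize}
\item If $E$ was a leaf, compare $\hat y_E$ with a stored copy of that leaf's estimate from the start of round $t$. The \emph{suspect} is $E$.
\item Otherwise, compare $\hat y_E$ with $\hat y_{E^-}$. The suspect is $E^-$.
\end{itemize}
If the two estimates differ by more than $6\beta w$ at a test point, split the suspect and its ancestors into their children, unless they are already split. New leaves start with empty regressions. Splits are refused if they would create more than $C_4M$ leaves, for a large constant $C_4$. Inputs are rounded to $O(\ell)$ bits as described in Appendix~\ref{app:end}.

\begin{theorem}\label{thm:tree}
Suppose Assumption~\ref{ass} holds. Let $1\le M\le\Gamma$, and let $\Psi$ be as in~\eqref{eq:trade}. TreeProbe with $\eps=\Psi(T,M)/T$ is an $O(M\ell^4)$-bit algorithm. With probability at least $1-\delta$, it satisfies $\Reg(T)=\Ot(\Psi(T,M))$. Neither bound depends on $K$.
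\end{theorem}

\section{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $S,\nu>0$, $1\le M\le\Gamma$ and $K\ge\Gamma$. For every $M$-bit algorithm there is an instance satisfying Assumption~\ref{ass}, with independent $\mathcal N(0,\nu^2)$ noise, on which $\E\,\Reg(T)\ge c\,\Psi(T,M)$.
\end{theorem}

The first term of $\Psi$ is the usual statistical cost, as in~\cite{sbc}. The second is the cost of being unable to store the reward function. The third is the cost of forgetting which contexts have already been found useless, and hence testing them again.

\begin{corollary}\label{cor}
For $K\ge\Gamma$ and $1\le M\le\Gamma$, the minimax expected regret of $M$-bit algorithms is $\tilde\Theta(\Psi(T,M))$. Up to logarithms, the number of bits necessary and sufficient for regret $\Ot(\sqrt{T\Gamma})$ is
\[
T^{(\alpha-1)/\alpha^2}\quad\text{if }2s\le d,\qquad\qquad T^{1/\alpha}\quad\text{if }2s>d.
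\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:tree} with $\delta=1/T$ and parameter $\lfloor M/(C\ell^4)\rfloor$. If this parameter is zero, the trivial bound $T$ is already $\Ot(TM^{-\alpha/2})$. Theorem~\ref{thm:lower} gives the converse. The second term of $\Psi$ is at most the first exactly when $M\ge T^{(\alpha-1)/\alpha^2}$. The third is at most the first exactly when $M^{2-\alpha}\le\Gamma^{2-\alpha}$.
\end{proof}

The exponent jumps from $1/4$ to $1/2$ as $\alpha$ crosses $2$. For ReLU it equals $1/d-1/d^2$. For comparison, NeuralProbe with one hidden ReLU layer stores $\Ot(T^{1/d})$ numbers.

\section{Conclusion}

When $2s\le d$, the regret guarantee of~\cite{svz} is attainable with narrow networks and without stored data. When $2s>d$ and there are many arms, every algorithm with that guarantee needs memory of the order of the information gain. The results are theoretical. We have not optimized the powers of $\log(T/\delta)$, and the constants depend on $d$, $s$ and $L$. The optimal memory exponent is attained by TreeProbe, which is not a neural net, and we do not claim that the widths in Theorem~\ref{thm:net} are optimal. The trade-off for small $K$, and for contexts that react to the agent, remains open.

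\begin{thebibliography}{99}\small
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{akp} A. Agarwal, S. Khanna, P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. COLT, 2022.
\bibitem{als} Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
\bibitem{arora} S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
\bibitem{auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
\bibitem{ak} B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
\bibitem{bs} M. Birman, M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sbornik, 1967.
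\bibitem{bkb} D. Calandriello, L. Carratino, A. Lazaric, M. Valko, L. Rosasco. Gaussian process optimization with adaptive sketching: scalable and no regret. COLT, 2019.
\bibitem{cggg} N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.
\bibitem{chu} W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
\bibitem{deb} R. Deb, Y. Ban, S. Zuo, J. He, A. Banerjee. Contextual bandits with online neural regression. ICLR, 2024.
\bibitem{ds} T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. Math. Comp., 1980.
\bibitem{fr} D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
\bibitem{gu} Q. Gu, A. Karbasi, K. Khosravi, V. Mirrokni, D. Zhou. Batched neural bandits. arXiv:2102.13028, 2021.
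\bibitem{hs} D. Holzm\"uller, M. Sch\"olpple. Beyond ReLU: how activations affect neural kernels and random wide networks. AISTATS, 2026. arXiv:2506.22429.
\bibitem{iwazaki} S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.
\bibitem{janz} D. Janz, D. Burt, J. Gonz\'alez. Bandit optimisation of functions in the Mat\'ern kernel RKHS. AISTATS, 2020.
\bibitem{kk} P. Kassraie, A. Krause. Neural contextual bandits without regret. AISTATS, 2022.
\bibitem{lsw} T. Lattimore, C. Szepesv\'ari, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
\bibitem{lj} M. Lee, T. Javidi. Consequences of kernel regularity for bandit optimization. arXiv:2512.05957, 2025.
\bibitem{romma} Y. Li, P. Long. The relaxed online maximum margin algorithm. Machine Learning, 2002.
\bibitem{liau} D. Liau, Z. Song, E. Price, G. Yang. Stochastic multi-armed bandits in constant space. AISTATS, 2018.
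\bibitem{lws} Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: generalization to H\"older space. AISTATS, 2021.
\bibitem{pr} B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.
\bibitem{pz} B. Peng, F. Zhang. Online prediction in sub-linear space. SODA, 2023.
\bibitem{svz} S. Salgia, S. Vakili, Q. Zhao. Provably and practically efficient neural contextual bandits. arXiv:2206.00099, 2022.
\bibitem{sbc} J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
\bibitem{swxz} V. Srinivas, D. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. STOC, 2022.
\bibitem{vakili} S. Vakili, M. Bromberg, J. Garcia, D. Shiu, A. Bernacchia. Uniform generalization bounds for overparameterized neural networks. arXiv:2109.06099, 2021.
\bibitem{valko} M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
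\bibitem{zenati} H. Zenati, A. Bietti, E. Diemert, J. Mairal, M. Martin, P. Gaillard. Efficient kernelized UCB for contextual bandits. AISTATS, 2022.
\bibitem{zhou} D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. ICML, 2020.
\bibitem{zh} X. Zhu, Z. Huang. Lipschitz bandits in optimal space. ICLR, 2025.
\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:approx} proves Theorem~\ref{thm:approx}, and Appendix~\ref{app:help} proves Lemmas~\ref{l:poly}--\ref{l:open}. The two regret bounds are proved together in Appendix~\ref{app:regret}, and the lower bound in Appendix~\ref{app:lower}.

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

\subsection{Two Kernel Estimates}

Extend $k$ and $\hat k$ bilinearly to finitely supported signed measures, and let $\|\mu\|_1$ be the total mass of $|\mu|$. Fix any deterministic family of $\mathrm{poly}(KT)$ pairs $(\mu,x)$, where each $\mu$ has $\mathrm{poly}(T)$ atoms. We claim that with probability at least $1-\delta/2$, all the pairs satisfy
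\begin{equation}\label{eq:ker}
\hat k(\mu,\mu)\le2k(\mu,\mu)+\eps^2\|\mu\|_1^2,\qquad
|\hat k(\mu,x)-k(\mu,x)|\le\eps\sqrt{k(\mu,\mu)}+\eps^2\|\mu\|_1 .
\end{equation}

For $L\ge2$, apply Fact~\ref{f:ntk} with $\eta=\eps^2$ to all pairs of points involved.

For $L=1$, we have $\hat k(x,x')=m^{-1}\sum_i\ip{X_i(x)}{X_i(x')}$, where
\[
X_i(x)=\sqrt{c_s}\,\big(\sigma_s(W^{(1)}_ix),\ W^{(2)}_i\sigma_s'(W^{(1)}_ix)\,x\big).
\]
The $X_i$ are i.i.d., and $\E\hat k=k$. Let $\ell'=\log(mKT/\delta)$. Replace $X_i$ by $0$ if $\|(W^{(1)}_i,W^{(2)}_i)\|>C\sqrt{\ell'}$. With probability at least $1-\delta/4$, no term is replaced. The truncation changes each value of the mean kernel by at most $1/m$, and it does not increase $k(\mu,\mu)$.

After truncation, $\sup_x\|X_i(x)\|\le B:=C\ell'^{\,s/2}$. Put $X_i(\mu)=\int X_i\,d\mu$. The variables $\|X_i(\mu)\|^2$ lie in $[0,B^2\|\mu\|_1^2]$. The variables $\ip{X_i(\mu)}{X_i(x)}$ are bounded by $B^2\|\mu\|_1$ and have second moment at most $B^2k(\mu,\mu)$. Bernstein's inequality gives~\eqref{eq:ker} once $m\ge CB^2\ell'/\eps^2$, which the width condition ensures.

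\subsection{Parts (i) and (ii)}

We build a deterministic measure $\mu$ greedily. Start from $\mu=0$ and let $g=h-k(\mu,\cdot)$. While $|g(x)|>\eps$ at some point $x$ of the sphere, add an atom of mass $g(x)/k(x,x)$ at $x$. This lowers $\|g\|_k^2$ by $g(x)^2/k(x,x)$, which is at least $\eps$ times the absolute mass added. The process therefore stops after $O(\eps^{-2})$ steps, with
\[
\|\mu\|_1\le S^2/\eps,\qquad k(\mu,\mu)\le4S^2,\qquad\|h-k(\mu,\cdot)\|_\infty\le\eps.
\]
Set $\theta^*=\int\phi\,d\mu$. Then $\|\theta^*\|^2=\hat k(\mu,\mu)$ and $\ip{\theta^*}{\phi(x)}=\hat k(\mu,x)$, so~\eqref{eq:ker} gives (i).

For (ii), fix $D$ unisolvent nodes in the interior of the unit cube and transport them to each cell $E$. Let $I_E$ be polynomial interpolation at these nodes. Its Lebesgue constant is bounded. For $x\in\cZ\cap E$, let $\mu_{x,E}$ be the measure $g\mapsto g(x)-I_Eg(x)$. Then $\|\mu_{x,E}\|_1\le C$, and Lemma~\ref{l:poly} gives
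\[
\sqrt{k(\mu_{x,E},\mu_{x,E})}=\sup_{\|g\|_k\le1}|g(x)-I_Eg(x)|\le C\rho_j.
\]
By~\eqref{eq:ker} and~\eqref{eq:scales}, $\|\phi(x)-I_E\phi(x)\|\le C(\rho_j+\eps)\le C\rho_j$. Applying~\eqref{eq:ker} to point masses at the nodes shows that $I_E\phi=B_Ep_E$ with $\|B_E\|\le C$. For cells that miss $\cZ$, take $B_E=0$.

\subsection{Part (iii)}

This is a standard perturbation argument, in the manner of~\cite{als,arora}. Here $\lesssim$ hides powers of $\log(mKT/\delta)$. Define $b^{(L+1)}=1$ and
\[
u^{(l)}=\sqrt{c_s/m}\,(W^{(l+1)})^\top b^{(l+1)},\qquad b^{(l)}=\sigma_s'(z^{(l)})\odot u^{(l)},
\]
with $\sigma_1'(0)=0$. The gradient of $f$ in $W^{(l)}$ is $b^{(l)}(a^{(l-1)})^\top$.

With probability at least $1-\delta/2$, the following hold at initialization, for all $x\in\cZ$ and all layers.
\begin{enumerate}
\item $\|W^{(l)}\|\lesssim\sqrt m$, $\|z^{(l)}\|_\infty\lesssim1$, and for $1\le l\le L$, $\|a^{(l)}\|_\infty\lesssim m^{-1/2}$ and $\|a^{(l)}\|\ge c$. Moreover, $\lesssim m^{2/3}$ coordinates of $z^{(l)}$ lie in $[-m^{-1/3},m^{-1/3}]$. The first bound is the usual one for Gaussian matrices. The others follow by induction from Gaussian and binomial tails, since the coordinates of $z^{(l)}$ are i.i.d.\ $\mathcal N(0,\|a^{(l-1)}\|^2)$ given the earlier layers. These bounds imply $\|b^{(l)}\|\lesssim1$.
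\item $\|u^{(l)}\|_\infty\lesssim m^{-1/2}$. To see this, condition on $z^{(l+1)}$ and on all weight matrices other than $W^{(l+1)}$. This fixes $b^{(l+1)}$. The vector $(W^{(l+1)})^\top b^{(l+1)}$ is then Gaussian, with mean $a^{(l)}\ip{z^{(l+1)}}{b^{(l+1)}}/\|a^{(l)}\|^2$ and covariance at most $\|b^{(l+1)}\|^2I$. By item 1, its coordinates are $\lesssim1$.
\end{enumerate}

Let $\Delta$ denote the change caused by a perturbation of norm at most $C_*$. Forward induction gives $\|\Delta z^{(l)}\|\lesssim1$ and $\|\Delta a^{(l)}\|\lesssim m^{-1/2}$. For $s\ge2$, it follows that $\|\Delta\sigma_s'(z^{(l)})\|\lesssim1$. For $s=1$, a coordinate changes sign only if it started in $[-m^{-1/3},m^{-1/3}]$ or moved by more than $m^{-1/3}$. Hence $\|\Delta\sigma_1'(z^{(l)})\|\lesssim m^{1/3}$. Going backward,
\[
\|\Delta b^{(l)}\|\lesssim\|\Delta b^{(l+1)}\|+m^{-1/2}+\|\Delta\sigma_s'(z^{(l)})\|\,\|u^{(l)}\|_\infty .
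\]
The gradient therefore changes by $\lesssim m^{-1/2}$ for $s\ge2$, and by $\lesssim m^{-1/6}$ for $s=1$.

Integrating along the segment from $W_0$ to $W_0+\theta$ proves (iii). The chain rule is valid almost everywhere on the segment also for $s=1$. Indeed, each preactivation is piecewise polynomial along it, so on each piece it has finitely many zeros or vanishes identically. \qed

\section{Proof of Helper Lemmas}\label{app:help}

We use the elliptical potential inequality~\cite[Lemma 11]{aps}. If $v_1,\dots,v_n\in\mathbb R^D$ have norm at most $1$ and $n\le T$, then
\begin{equation}\label{eq:pot}
\sum_{i\le n}v_i^\top\Big(I+\sum_{l<i}v_lv_l^\top\Big)^{-1}v_i\le\Lambda.
\end{equation}

\subsection{Proof of Lemma~\ref{l:poly}}

By Fact~\ref{f:sob}, the pullback of $g$ to each face has $H^\gamma$ norm at most $C\|g\|_k$. We have $\gamma>(d-1)/2$. So on the unit cube, the Sobolev embedding and the Bramble--Hilbert lemma bound the uniform distance to the polynomials of degree at most $\lceil\gamma\rceil$ by $C$ times the $H^\gamma$ seminorm. For noninteger $\gamma$ this is the Slobodeckij seminorm~\cite{ds}. Rescaling gives
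\[
e_E(g)^2\le C2^{-j(2\gamma-d+1)}|g|^2_{H^\gamma(E)}=C2^{-j(2s-1)}|g|^2_{H^\gamma(E)}.
\]
The squared seminorms on disjoint subcubes sum to at most the squared seminorm on the face. \qed

\subsection{Proof of Lemma~\ref{l:conf}}

Write $p=p_E(x)$. Then $\sum_i\omega_i^2=p^\top V^{-1}(V-I)V^{-1}p\le(2Dw)^2$. By Cauchy--Schwarz, $\sum_i|\omega_i|\le2\sqrt2D\Lambda\le C\ell$. Also $\cL_x(Bp_E)=Bp-BV^{-1}p$, and $\|V^{-1}p\|\le\|p\|_{V^{-1}}\le2Dw$. This proves (a).

For (b), the self-normalized inequality~\cite[Theorem 1]{aps} states that with probability at least $1-\delta'$, at all times,
\[
\Big\|\sum_ip_E(x_i)(\tilde y_i-h(x_i))\Big\|_{V^{-1}}^2\le\nu'^2\big(\log\det V+2\log(1/\delta')\big).
\]
Now use $\log\det V\le\Lambda$ and Cauchy--Schwarz. \qed

\subsection{Proof of Lemma~\ref{l:open}}

Each request contributes more than $w^2/(2\Lambda)$ to the sum in~\eqref{eq:pot}. This gives the first claim.

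Let $t_1<\dots<t_n$ be the starting rounds of the unfinished surveys. Let $V_i$ be the matrix of the survey $(t_i,E)$ at the end of round $t'$. This survey has a test point $z_i\in A(t_i)\cap E$ such that $v_i=p_E(z_i)$ satisfies $\|v_i\|_{V_i^{-1}}>w$. Put $G_i=I+\sum_{l>i}v_lv_l^\top$. By~\eqref{eq:pot} in reverse order, some index $i$ has $\|v_i\|^2_{G_i^{-1}}\le\Lambda/n$.

The survey $(t_i,E)$ was running in each round $t_l$ with $l>i$, and $z_l$ was available to it. If it made no request in that round, then $\|v_l\|^2_{V_i^{-1}}\le w^2/(2\Lambda)$. If it made one, then $\|v_l\|^2_{V_i^{-1}}$ is at most the term that this request contributes to the survey's own sum~\eqref{eq:pot}. Consequently
\[
w^2<\|v_i\|^2_{V_i^{-1}}\le\|v_i\|^2_{G_i^{-1}}\,\mathrm{tr}(V_i^{-1}G_i)
\le\frac\Lambda n\Big(D+\Lambda+\frac{nw^2}{2\Lambda}\Big)\le\frac{2\Lambda^2}n+\frac{w^2}2 .
\]
Hence $n<4\Lambda^2/w^2$. \qed

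\section{Proof of Theorems~\ref{thm:net} and~\ref{thm:tree}}\label{app:regret}

We may assume $\eps\le1/2$, since otherwise $\Reg(T)\le T\le2\eps T$. We first ignore rounding and return to it in Appendix~\ref{app:end}.

\subsection{Reduction to One Level}

Call round $t$ \emph{bad at level $r$} if the predictor of that level has $|F(x)-h(x)|>\tau w_r$ for some $x\in A_r(t)$. Suppose the round is not bad at any level below $r$. Then $A_r(t)$ contains an optimal arm, and all its arms have regret at most $4\tau w_{r-1}=8\tau w_r$. For $r=1$ this follows from $0\le h\le1$.

In a given round, let $r$ be the first level that is bad or makes a request. The played arm belongs to $A_r(t)$. If there is no such level, it belongs to $A_{R+1}(t)$ and has regret at most $4\tau w_R\le8\tau\eps$. Thus
\begin{equation}\label{eq:dec}
\Reg(T)\le8\tau\eps T+8\tau\sum_{r=1}^Rw_r\,\#\{t:\text{level $r$ is bad or makes a request in round }t\}.
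\end{equation}
It suffices to show that the count for a level of accuracy $w$ is $\Ot(\eps T/w)$. Fix such a level. Since $w\ge\eps\ge\sqrt{\Gamma/T}$, we have $J\le C\ell$, and~\eqref{eq:scales} gives
\begin{equation}\label{eq:NJ}
N_J\le C\eps^{-2/(\alpha-1)}\le CT\eps^2,\qquad\text{hence}\qquad N_J/w^2\le C\eps T/w.
\end{equation}
There are at most $2N_J$ cells of scale at most $J$.

\subsection{The Good Events}

Each of the four events below holds for all levels together with probability at least $1-\delta/4$. The first, needed only for NeuralProbe, is the conclusion of Theorem~\ref{thm:approx}.

\paragraph{Noise.} A request for $x$ in slot $i$ is answered with $Q\mathbf1\{U_t=i\}(h(x)+\xi_t)$. Given the history before $U_t$ is drawn, this answer minus $h(x)$ is $Q(1+\nu)$-sub-Gaussian. Every regression has at most $2\Lambda^2/w^2$ points, by Lemma~\ref{l:open} for surveys and by~\eqref{eq:pot} for leaves. A regression is identified by its level, starting round, cell and role, so there are $\mathrm{poly}(T)$ possible ones. Lemma~\ref{l:conf}(b) and a union bound give
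\begin{equation}\label{eq:noise}
|\hat y(x)-\cL_xh|\le\beta w/2\quad\text{for every regression and every covered }x.
\end{equation}

\paragraph{Number of probes.} Let $\cG$ be generated by $W_0$, all the $\xi_t$, all the $U_t$, and all cell draws of the lower levels. The answers received by a level depend only on its own requests and on $(U_t,\xi_t)$. By induction on the levels, the entire sequence $(A(t))_{t\le T}$ is therefore $\cG$-measurable.

It follows that the test points, sample points, weights and finishing time of every possible survey $(t,E)$ are $\cG$-measurable, whether or not that survey is launched. They are also the same whether it serves as the child or as the parent in a probe. Given $\cG$, the cell draws of the present level are independent across rounds. A cell of scale $j$ is drawn with probability
\[
\pi_j=\frac{\eps w}{(J+1)N_j}.
\]

Fix $t'$. Count the rounds $t\le t'$ in which an occupied cell is drawn whose probe would be unfinished at the end of round $t'$. Given $\cG$, this count is a sum of independent indicators. By Lemma~\ref{l:open}, applied to each cell and its parent, its mean is at most $\eps w\cdot8\Lambda^2/w^2\le8\Lambda^2$. By Chernoff's inequality, the count is below $P$ for all $t'$. So the cap $P$ never blocks a launch.

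Chernoff's inequality also bounds the total number of launches by $2\eps wT+C\ell$. The surveys therefore make $\Ot(\eps T/w+1/w^2)=\Ot(\eps T/w)$ requests. In TreeProbe, the leaves make at most $2N_J\Lambda/w^2=\Ot(\eps T/w)$ further requests, by~\eqref{eq:pot} and~\eqref{eq:NJ}. This also bounds the number of uninformed rounds.

\paragraph{Targets.} Call round $t$ \emph{late} if the survey $(t,E)$ of some occupied cell of scale at most $J$ would not finish by round $T$. By Lemma~\ref{l:open} and~\eqref{eq:NJ}, at most $8N_J\Lambda^2/w^2=\Ot(\eps T/w)$ rounds are late.

Below we assign one occupied \emph{target} cell to certain rounds that are not late. The assignment for round $t$ depends only on $\cG$ and on this level's draws before $t$. A \emph{hit} is a round in which the target is drawn. Let $n_j$ be the number of rounds with a target of scale $j$, and let $H_j$ be the number of hits among them.

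A Bernoulli variable $X$ of mean $\pi$ satisfies $\E e^{-X}\le e^{-\pi/2}$. So, given $\cG$, the running value of $\exp(\pi_jn_j/2-H_j)$ is a supermartingale. Markov's inequality gives the fourth event:
\begin{equation}\label{eq:hits}
n_j\le\frac{2(H_j+C\ell)}{\pi_j}\quad\text{for all }j\le J.
\end{equation}

For NeuralProbe, put $j_0=0$ and regard every round as informed. The next two subsections prove the following lemma.

\begin{lemma}\label{l:target}
For both algorithms, targets can be assigned so that the following hold on the good events. Every bad round that is informed and not late has a target of scale between $j_0$ and $J$. Moreover, $H_j\le CP\rho_j^2/w^2$ for all $j$.
\end{lemma}

\subsection{Proof of Lemma~\ref{l:target} for NeuralProbe}

Consider a survey $(t,E)$ of scale $j$ that finishes, and let $x\in A(t)\cap E$. Theorem~\ref{thm:approx}(ii), Lemma~\ref{l:conf}(a) and $\rho_j\ge cw$ give $\|\cL_x^E\phi-\phi(x)\|\le C\ell\rho_j$. For a probe that finishes, it follows that
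\begin{equation}\label{eq:v}
\|v_E(x)\|\le C\ell\rho_j.
\end{equation}
At scale $0$ this uses $\|\phi(x)\|\le C$.

\paragraph{An invariant.} We claim that the current vector $\theta$ always satisfies $\ip{\theta^*-\theta}{\theta}\ge0$. This holds for $\theta=0$. Consider a finished probe. By~\eqref{eq:noise}, Theorem~\ref{thm:approx}(i) and Lemma~\ref{l:conf}(a), each of its surveys satisfies
\[
|\hat y(z)-\ip{\theta^*}{\cL_z\phi}|\le\beta w/2+C\ell\eps\le\beta w
\]
at the probe's test points. Together with the invariant for $\theta_t$, this shows that $\theta^*$ satisfies~\eqref{eq:update}. So $\theta'$ is the projection of $0$ onto a closed convex set containing $\theta^*$, and $\ip{\theta^*-\theta'}{\theta'}\ge0$. This proves the claim.

The invariant implies $\|\theta\|\le C_*$ and $\|\theta^*-\theta\|\le C_*$. By Theorem~\ref{thm:approx}(iii), either choice of predictor is within $\eps$ of $\ip\theta{\phi(x)}$ on $\cZ$.

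\paragraph{Existence of targets.} In a round $t$ that is not late, let the target be the first occupied cell $E$ of scale at most $J$, in a fixed order, that has a test point $z$ with
\begin{equation}\label{eq:tar}
|\ip{\theta^*-\theta_t}{v_E(z)}|>5\beta w.
\end{equation}
If there is no such cell, the round has no target. This rule depends only on $\cG$ and earlier draws.

Suppose the round is bad at $x$, and let $E_0\supset\dots\supset E_J$ be the cells containing $x$. The sum $\sum_jv_{E_j}(x)$ telescopes to $\cL_x^{E_J}\phi$, which is within $C\ell w$ of $\phi(x)$. Therefore
\[
\Big|\sum_{j=0}^J\ip{\theta^*-\theta_t}{v_{E_j}(x)}\Big|>(\tau-C\ell)w\ge10D(J+1)\beta w.
\]
Some term exceeds $10D\beta w$ in absolute value. That term is a linear function of $p_{E_j}(x)$, so~\eqref{eq:span} yields a test point satisfying~\eqref{eq:tar}.

\paragraph{Counting hits.} Consider the probe launched by a hit of scale $j$. Both $\theta'$ and $\theta^*$ satisfy~\eqref{eq:update}, so $|\ip{\theta'-\theta^*}{v_E(z)}|\le4\beta w$. By~\eqref{eq:tar} and~\eqref{eq:v}, $\|\theta'-\theta_t\|\ge cw/\rho_j$. The half-space constraint in~\eqref{eq:update} now gives
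\[
\|\theta'\|^2\ge\|\theta_t\|^2+\|\theta'-\theta_t\|^2\ge\|\theta_t\|^2+cw^2/\rho_j^2.
\]
So $\|\theta\|^2$ grows by at least $cw^2/\rho_j^2$ during the lifetime of this probe, whether or not $\theta'$ is adopted. The quantity $\|\theta\|^2$ is nondecreasing and at most $C_*^2$. Each round lies in the lifetime of at most $P$ probes. Hence $H_j\,cw^2/\rho_j^2\le PC_*^2$. \qed

\subsection{Proof of Lemma~\ref{l:target} for TreeProbe}

Call a cell \emph{rough} if $e_E>w$. Ancestors of rough cells are rough. By Lemma~\ref{l:poly}, at most $\rho_j^2/w^2$ cells of scale $j$ are rough, and none of scale $J$ is.

The best polynomial approximation to $h$ on a cell is bounded by $2$, so its coefficients are bounded by a constant. Lemma~\ref{l:conf}(a) and~\eqref{eq:noise} show that on a cell that is not rough, every covered point satisfies
\begin{equation}\label{eq:smooth}
|\cL_xh-h(x)|\le2\beta w,\qquad|\hat y(x)-h(x)|\le3\beta w.
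\end{equation}

\paragraph{Only rough cells are split.} Both estimates in a comparison come from cells contained in the suspect. Both regressions cover the test points; for a leaf this holds because the round was informed. If the suspect is not rough,~\eqref{eq:smooth} shows that the estimates differ by at most $6\beta w$. So only rough cells are split. By~\eqref{eq:scales} and two geometric sums, the number of leaves is at most
\[
N_{j_0}+C\sum_j\min\{N_j,\rho_j^2/w^2\}\le C(M+w^{-2/\alpha})\le CM,
\]
where we used $w\ge\eps\ge M^{-\alpha/2}$. Thus no split is refused.

\paragraph{Existence of targets.} Consider an informed round $t$ that is not late. For an occupied cell $E$ of scale at most $J$ that lies inside a leaf, define
\[
\Delta_E(x)=\begin{cases}\cL_x^Eh-F(x)&\text{if $E$ is a leaf},\\ \cL_x^Eh-\cL_x^{E^-}h&\text{otherwise}.\end{cases}
\]
Here the weights belong to the surveys starting in round $t$, and $F$ is the current predictor. The target is the first such cell, if any, with $|\Delta_E(z)|>8\beta w$ at a test point. This rule depends only on $\cG$ and earlier draws, and the target has scale at least $j_0$.

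Suppose the round is bad at $x$. Sum $\Delta_E(x)$ over the cells containing $x$, from its leaf down to the cell $E_J$ of scale $J$. The sum is $\cL_x^{E_J}h-F(x)$. By~\eqref{eq:smooth}, its absolute value exceeds $(\tau-2\beta)w\ge16D(J+1)\beta w$. Each $\Delta_E$ is linear in $p_E$, so~\eqref{eq:span} gives a target.

\paragraph{Counting hits.} For the probe launched by a hit,~\eqref{eq:noise} shows that the observed difference exceeds $7\beta w$. Its suspect is therefore rough, and is split by the time the probe finishes. The suspect had not been split when the probe was launched.

Fix a suspect, and let $t'$ be the earliest round in which the probe of a hit with this suspect finishes. All hits with this suspect occur by round $t'$, so all their probes are running in round $t'$. There are at most $P$ of them. A hit of scale $j$ has a suspect of scale $j$ or $j-1$. Hence $H_j\le CP\rho_j^2/w^2$. \qed

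\subsection{Completing the Proofs}\label{app:end}

By~\eqref{eq:hits}, Lemma~\ref{l:target} and $\rho_j\ge cw$, the number of bad rounds that are informed and not late is
\[
\Ot\Big(\max_{j_0\le j\le J}\frac{N_j\rho_j^2}{\eps w^3}\Big).
\]
Recall that $N_j\rho_j^2\asymp N_j^{2-\alpha}$. There are two cases.
\begin{itemize}
\item If $\alpha\le2$ or $j_0=J$, then $N_j\rho_j^2\le CN_J\rho_J^2\le CT\eps^2w^2$ by~\eqref{eq:NJ}.
\item Otherwise the algorithm is TreeProbe, $\alpha>2$ and $N_{j_0}\ge M$. The choice of $\eps$ gives $N_j\rho_j^2\le CM^{2-\alpha}\le CT\eps^4\le CT\eps^2w^2$.
\end{itemize}
In both cases the count is $\Ot(\eps T/w)$. Late rounds, uninformed rounds and requests obey the same bound. By~\eqref{eq:dec}, $\Reg(T)=\Ot(\eps T)$.

\paragraph{Storage for NeuralProbe.} The algorithm keeps $W_0$ and one vector per level. Each probe keeps $\theta_t$, the $2D$ columns of the sums $\sum_i\phi(x_i)p(x_i)^\top$ of its two surveys, and $O(1)$ further numbers. At most $RP=O(\ell^3)$ probes run at once. This proves Theorem~\ref{thm:net}.

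\paragraph{Rounding and storage for TreeProbe.} By Fact~\ref{f:sob}, $h$ is H\"older continuous with a bounded constant. Choose a scale $J'=O(\ell)$, with $J'\ge J(\eps)$, on whose cells $h$ varies by at most $1/T$. Replace each context by the center of its cell of scale $J'$. Clip each reward to $[-C\ell,C\ell]$ and round it to a multiple of $1/T$.

Apply the analysis above to the rounded contexts. Add to the noise event the event that no reward is clipped, which fails with probability at most $\delta/8$, and allot $\delta/8$ to the union bound. Each answer then changes by at most $2Q/T$. By Lemma~\ref{l:conf}(a), each covered estimate changes by at most $CQ\ell/T$, so~\eqref{eq:noise} still holds for $C_2$ large. The measurability statements are unaffected. The regrets for the true and the rounded contexts differ by at most $2$.

Every cell name, test point and running sum is now stored exactly in $O(\ell)$ bits. By the caps, each level holds $O(M+P)$ such objects. The total is $O(R(M+P)\ell)=O(M\ell^4)$ bits. This proves Theorem~\ref{thm:tree}. \qed

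\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{l:bump}
For each $N$ there are points $z_1,\dots,z_N$ of the sphere with the following property. For every $b\in\mathbb R^N$, some $g_b\in\cH_k$ satisfies $g_b(z_i)=b_i$, $\|g_b\|_\infty\le\|b\|_\infty$ and $\|g_b\|_k^2\le CN^{\alpha-1}\|b\|^2$.
\end{lemma}

\begin{proof}
In the middle of one face, place $N$ disjoint translates of a smooth bump of height $1$ and radius $\varrho\asymp N^{-1/(d-1)}$. Let $z_i$ be their centers, and take their combination with coefficients $b$. For each integer $q\ge0$, its squared $H^q$ norm is $O(\varrho^{d-1-2q}\|b\|^2)$, because the supports are disjoint. Interpolating between $q=0$ and $q=\lceil\gamma\rceil$ bounds its squared $H^\gamma$ norm by $C\varrho^{-(2s-1)}\|b\|^2$. If $L=1$, add or subtract its antipodal reflection to obtain the required parity. Now apply Fact~\ref{f:sob}.
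\end{proof}

The lemma implies that the kernel matrix of these points has least eigenvalue at least $cN^{1-\alpha}$. Taking $N=\lfloor\Gamma\rfloor$ and repeating each point $\lfloor T/N\rfloor$ times shows that $\Gamma_k(T)=\Omega(\Gamma)$.

Suppose $b\in\{0,1\}^N$ has at most $n$ ones, where $n\ge1$. Then $h=\eta(1+g_b)$ satisfies Assumption~\ref{ass}(ii) whenever
\begin{equation}\label{eq:feas}
0<\eta\le c\,(nN^{\alpha-1})^{-1/2}.
\end{equation}
We call the points with $b_i=1$ \emph{good}. Their reward exceeds that of the other $z_i$ by $\eta$. In both constructions below, the reward and all contexts are drawn before play, so averaging yields a fixed hard instance. Unused arms repeat an offered context.

\subsection{The Cost of Storing the Reward}

Take $n=2M$ disjoint pairs of points. Independent fair bits $B_1,\dots,B_n$ determine which point of each pair is good. Let $\eta=cn^{-\alpha/2}$, which satisfies~\eqref{eq:feas}. Round $t$ offers an independent uniformly random pair $i_t$.

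Let $\Sigma$ be the state at the start of round $t$. With entropy in bits,
\[
H(B_{i_t}\mid\Sigma,i_t)=\frac1n\sum_iH(B_i\mid\Sigma)\ge\frac{n-M}n=\frac12.
\]
By Fano's inequality, the algorithm misses the good point with probability at least $1/10$. Its expected regret is at least $\eta T/10\ge cTM^{-\alpha/2}$.

\subsection{The Cost of Forgetting What Was Explored}

Let $2\le K'\le K$ and $1\le n\le T$. Suppose that $n=1$ or $K'\ge100M$. We show that some instance has
\begin{equation}\label{eq:lb}
\E\,\Reg(T)\ge cT\min\Big\{\sqrt{nK'/T},\ (nK'^{\,\alpha-1})^{-1/2}\Big\}.
\end{equation}

\paragraph{Construction.} Arrange $3K'$ points in $K'$ columns, and label the points of each column $0,1,2$. Each column $a$ has a hidden \emph{reserved} label $u_a$. These labels are independent and uniform.

There are $n$ phases of $q=\lfloor T/n\rfloor$ rounds, and leftover rounds offer a single context. Each phase has an independent uniformly random \emph{special} column. Throughout the phase, one point of each column is offered. The special column offers its reserved point. Every other column offers one of its two unreserved points, chosen by a fresh fair coin at the start of the phase.

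The good points are the reserved points of the special columns. Thus each phase offers exactly one good point. Let $\eta$ be a small constant times the minimum in~\eqref{eq:lb}, so that~\eqref{eq:feas} holds and $\eta\le(\nu/2)\sqrt{K'/q}$.

\paragraph{The state says little about the special column.} Fix a phase. Let $\Sigma$ be the state at its start and $o\in\{0,1,2\}^{K'}$ the offered labels. The pair $(u,\Sigma)$ is independent of this phase's special column and coins, since earlier contexts and rewards do not depend on them.

Let $\PP_a$ be the law of $(\Sigma,o)$ given that column $a$ is special. Define a null model in which $(u,\Sigma)$ has the same law but every column offers an unreserved point. Let $\PP_0$ be its law of $(\Sigma,o)$. In the null model the $u_a$ are independent given $o$, each uniform on two labels. So the mutual informations $I_a=I(u_a;\Sigma\mid o)$ in that model, measured in nats, satisfy
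\[
\sum_aI_a\le I(u;\Sigma\mid o)\le M\ln2.
\]

Let $(\lambda_0,\lambda_1,\lambda_2)$ be the conditional law of $u_a$ given $(\Sigma,o_{-a})$, and put $\Delta=\sum_{i<i'}|\lambda_i-\lambda_{i'}|$. The law of $(u_a,\Sigma,o_{-a})$ is the same in the two models. Given $(\Sigma,o_{-a})$, the label $o_a$ equals $i$ with probability $\lambda_i$ under $\PP_a$, and with probability $(1-\lambda_i)/2$ under $\PP_0$. The triangle inequality gives
\[
\mathrm{TV}(\PP_a,\PP_0)\le\E\Delta/2.
\]

In the null model, condition also on $o_a=i$, and let $i',i''$ be the other two labels. The conditional law of $u_a$ is then at total variation distance $|\lambda_{i'}-\lambda_{i''}|/(2(1-\lambda_i))$ from the uniform law on $\{i',i''\}$. The mean of this distance is $\E\Delta/4$. Pinsker's and Jensen's inequalities give $\E\Delta/4\le\sqrt{I_a/2}$. Hence $\mathrm{TV}(\PP_a,\PP_0)\le\sqrt{2I_a}$. If $K'\ge100M$, then
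\begin{equation}\label{eq:tv}
\frac1{K'}\sum_a\mathrm{TV}(\PP_a,\PP_0)\le\sqrt{\frac{2M\ln2}{K'}}\le\frac18.
\end{equation}
If $n=1$, then $\Sigma$ is constant and the left side of~\eqref{eq:tv} is zero.

\paragraph{A phase is too short to find the special column.} Let $T_a$ be the number of plays of column $a$ in the phase. Let $\E_0$ refer to a run that starts from $\PP_0$ and in which all arms have mean $\eta$. We pass to the true run with special column $a$ in two steps.

First, raise the mean of column $a$ by $\eta$. The Kullback--Leibler divergence is $\eta^2\E_0T_a/(2\nu^2)$, so the law of the run moves by at most $\frac{\eta}{2\nu}\sqrt{\E_0T_a}$ in total variation. Second, replace $\PP_0$ by $\PP_a$. This moves the law by at most $\mathrm{TV}(\PP_a,\PP_0)$.

Average over $a$ and use $\sum_a\E_0T_a=q$. The expected fraction of the phase spent on the good point is at most
\[
\frac1{K'}+\frac\eta{2\nu}\sqrt{\frac q{K'}}+\frac18\le\frac12+\frac14+\frac18=\frac78.
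\]
Summing over the phases gives expected regret at least $nq\eta/8\ge T\eta/16$. This proves~\eqref{eq:lb}.

\paragraph{Choice of parameters.} Taking $n=1$ and $K'=\lceil\Gamma\rceil$ in~\eqref{eq:lb} gives $c\sqrt{T\Gamma}$. If $100M\le\Gamma$, take $K'=100M$ and $n=\lfloor\sqrt{T/K'^{\,\alpha}}\rfloor\ge1$. Both terms of the minimum are then of order $(M^{2-\alpha}/T)^{1/4}$, which gives $cT^{3/4}M^{(2-\alpha)/4}$. If $100M>\Gamma$, then $M\asymp\Gamma$, and the third term of $\Psi$ has the same order as the first. The largest of the three lower bounds is at least $c\,\Psi(T,M)$. \qed

\end{document}
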